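# How Many Sweeps Does Stepwise Regression Need? Sharp Signal Thresholds for Generalized Linear Models with High Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** High dimensional stepwise regression is usually run as one sweep: forward selection followed by backward elimination. We determine how strong the effects must be for one or several sweeps to find the true model. Consider a generalized linear model with $n$ observations, $s$ active predictors among $p$, and sparse eigenvalues bounded below. For $n$ polynomially large in $s\log p$, the smallest effect that $R$ sweeps are guaranteed to recover has order $\sqrt{s^{1/R}\log p/n}$. A single sweep therefore loses a factor $\sqrt s$, and order $\log s$ sweeps are necessary and sufficient to remove the loss. The lower bound holds for Gaussian predictors and all entry and removal penalties, including data-driven ones. It is attained for every $R$ when weak variables are trimmed simultaneously. Ordinary backward elimination attains it for one sweep, and in general up to a constant factor in the number of sweeps. A polynomial loss persists even when the covariance matrix is arbitrarily close to the identity.

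**Keywords:** forward regression; generalized linear models; high dimensional predictors; minimum signal strength; stepwise regression

## 1. Introduction

A model selected from thousands of biomarkers is useful only if it contains the important ones. A common way to build it is to add predictors until an information criterion stops improving, and then delete those that have become redundant. We call these two stages a *sweep*. Pijyan, Zheng, Hong and Li [1] proved that one sweep gives consistent estimates in ultrahigh dimensional generalized linear models (GLMs). They built on work on forward screening [2,3] and on stepwise selection in linear models [4,5]. They asked how the two penalties should be chosen to balance false positives and false negatives, and how to draw inferences from the final fit.

Let $\beta_{\min}$ be the smallest nonzero effect. Already in the linear model, every method needs $n\beta_{\min}^2\gtrsim\log p$ to identify the true model [6]. Forward selection reaches this level under an irrepresentable condition, which prevents it from ever choosing a false variable [7]. Under eigenvalue conditions alone, the sharpest analyses in the linear model give a squared estimation error of order $s\log p/n$ [8,9]. This guarantees that all true variables are found when $n\beta_{\min}^2\gtrsim s\log p$. The conditions in [1] require a still larger signal. The level $\log p$ is reached by algorithms that attempt deletions after every addition [10,11].

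These results leave open whether the factor $s$ is a defect of the analysis or of the procedure. The negative results that we know concern other questions: how early the first false variable enters [12], selection errors under designs with $2\times2$ blocks [13], and signals or noise chosen with knowledge of the design [14,15].

We show that the factor is a defect of the procedure, and we find the rate at which further sweeps remove it. With $R$ sweeps, the worst-case threshold for $n\beta_{\min}^2$ has order $s^{1/R}\log p$, with constants that do not depend on $R$. If the sparse eigenvalues are also bounded above, as in [1], the threshold for one sweep lies between $s+\log p$ and $s\log s+\log p$. In that setting, one sweep is optimal when $s\log s\lesssim\log p$ and is not optimal when $s\gg\log p$.

The main contribution is the lower bound. Forward selection uses the noise to choose among equally good proxies for a signal. We arrange for the resulting selection biases to add up and cancel a much larger true effect. Deleting the proxies reveals that effect, but fitting it recruits new proxies, which hide the next one.

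That selection biases accumulate is an old observation [16]. Our upper bounds use two further known ideas: forward selection needs only $O(s)$ steps [8,9], and alternating estimation with thresholding contracts the error, as in multi-stage convex relaxation [17]. We prove the versions that we need.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\dots,X_p)^T$ and $Y$ has conditional density
$$\exp\{Y\mathbf X^T\beta_*-b(\mathbf X^T\beta_*)+\mathcal A(Y)\}.$$
The true model is $\mathcal M=\{j\ge1:\beta_{*j}\ne0\}$, with $|\mathcal M|\le s$, and $\beta_{\min}=\min_{j\in\mathcal M}|\beta_{*j}|$. The intercept is always fitted and is not counted in model sizes.

Write $\mathbb E_n$ for the sample mean and $\ell(\beta)=\mathbb E_n\{Y\mathbf X^T\beta-b(\mathbf X^T\beta)\}$. Let $\hat\beta_S$ maximize $\ell$ over the model $S$. The likelihood ratio statistic for adding or deleting variable $j$ is
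$$\Lambda_j(S)=2n\{\ell(\hat\beta_{S\cup\{j\}})-\ell(\hat\beta_{S\setminus\{j\}})\}.$$
Fix an entry penalty $\lambda_1$, a removal penalty $\lambda_2$ and a maximal model size $q$.

**Forward stage:** Add the excluded variable with the largest $\Lambda_j(S)$. Repeat as long as this statistic exceeds $\lambda_1$ and $|S|<q$.

**Backward stage:** Use one of two rules. *Elimination* repeatedly deletes the included variable with the smallest $\Lambda_j(S)$, as long as this statistic is at most $\lambda_2$. *Trimming*, as in [5], deletes at once all included variables with $\Lambda_j(S)\le\lambda_2$.

Start from $\hat{\mathcal M}_0=\emptyset$, and let $\hat{\mathcal M}_t$ be the result of a sweep started at $\hat{\mathcal M}_{t-1}$. The procedure of [1] is one sweep with elimination, where $\lambda_1=\log n+2\eta_1\log p$ and $\lambda_2=\eta_2\log n$.

## 3. Theoretical Properties

Let $\|\cdot\|$ be the Euclidean norm, $\|w\|_\Sigma^2=E(\mathbf X^Tw)^2$, and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. "With high probability" means with probability tending to one as $n,p\to\infty$. We use the following conditions, in which $K$ is fixed.

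1. $0<b''\le K$ and $|b'''|\le K$ on $\mathbb R$, and $\|\beta_*\|_\Sigma\le K$.
2. $EX_j^2\le K$ for all $j$. Every $3q$-sparse $w$ satisfies $\|\mathbf X^Tw\|_{\psi_2}\le K\|w\|_\Sigma$ and $\|w\|^2\le K\|w\|_\Sigma^2$.
3. $(q\log p)^2=o(n)$ and $q\ge C_0s$, for a sufficiently large constant $C_0=C_0(K,b)$.
4. Every $3q$-sparse $w$ satisfies $\|w\|_\Sigma^2\le K\|w\|^2$.

Condition (1) covers normal, logistic and binomial regression. Condition (2) bounds the sparse eigenvalues only from below, so it allows large groups of correlated predictors. Adding Condition (4) gives the sparse Riesz condition of [1]. No irrepresentable or partial orthogonality condition is imposed.

**Theorem 1.** *Fix a function $b$ as in Condition (1) and $\epsilon_0>0$. There is $c>0$ with the following property. Suppose that $s\le p^c$, $2s\le q\le\sqrt p$ and $q^8\log^3p=o(n)$. Let $R\ge1$, possibly depending on $n$, and use either backward rule.*

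*(a) There are centered Gaussian predictors, with variances at most $1+\epsilon_0$ and all covariance eigenvalues at least $1-\epsilon_0$, and an $s$-sparse $\beta_*$ with*
$$n\beta_{\min}^2\ge c\,s^{1/R}\log p,$$
*such that, with high probability, $\hat{\mathcal M}_R\ne\mathcal M$ simultaneously for all $\lambda_1,\lambda_2\ge0$.*

*(b) There are centered Gaussian predictors, with all covariance eigenvalues in $[1-\epsilon_0,1+\epsilon_0]$, and an $s$-sparse $\beta_*$ with*
$$n\beta_{\min}^2\ge c\,(s^{1/R}+\log p),$$
*such that, with high probability, $\mathcal M\not\subseteq\hat{\mathcal M}_R$ simultaneously for all $\lambda_1\ge0$ and $\lambda_2\ge c^{-1}\log s$.*

*When $R=1$, in both examples the forward stage itself omits a true variable, whatever the penalties.*

Both examples satisfy Conditions (1) and (2), and the second also satisfies Condition (4). Since the conclusions are simultaneous in the penalties, tuning by cross-validation does not help.

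The next theorem shows that each sweep contracts the total number of false positives and false negatives.

**Theorem 2.** *Under Conditions (1)–(3), there are $C>0$ and $\alpha\in(0,1]$, depending only on $K$ and $b$, such that the following holds with high probability. For all penalties with*
$$\lambda_1\ge C\log p,\qquad C\lambda_1\le\lambda_2\le n\beta_{\min}^2/C,$$
*and all $t\ge0$,*
$$|\hat{\mathcal M}_t\triangle\mathcal M|\le
\begin{cases}s\,(C\lambda_1/\lambda_2)^{t}&\text{with trimming},\\ s\,(C\lambda_1/\lambda_2)^{\alpha t}&\text{with elimination}.\end{cases}$$

Take $\lambda_1=C\log p$ and $\lambda_2=2Cs^{1/R}\lambda_1$. Then $R$ sweeps with trimming recover $\mathcal M$ whenever $n\beta_{\min}^2\ge2C^3s^{1/R}\log p$. By Theorem 1, no other pair of penalties improves this by more than a constant. The contraction factor depends on $\lambda_1/\lambda_2$, which supports the empirical advice of [1] to take a small $\eta_1$ and a large $\eta_2$.

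The two theorems also determine the number of sweeps. Suppose that $n\beta_{\min}^2\ge r\log p$, where $r$ lies between a large constant and $s$. With either backward rule and the best penalties, the worst-case number of sweeps has order
$$\frac{\log s}{\log r}.$$

For the procedure of [1], we can be more precise.

**Theorem 3.** *Under Conditions (1)–(3), there is $C=C(K,b)$ with the following property. Suppose that either*

*(a) $n\beta_{\min}^2\ge Cs\log p$, or*

*(b) Condition (4) holds and $n\beta_{\min}^2\ge C\{s\log(es)+\log p\}$.*

*Then, with high probability, one sweep with elimination returns $\mathcal M$ for all $\lambda_1,\lambda_2\in[C\log p,\ n\beta_{\min}^2/C]$.*

Table 1 summarizes these results.

**Table 1.** Worst-case order of $n\beta_{\min}^2$ needed for exact selection, in the ranges covered by Theorem 1.

| Procedure | Conditions (1)–(3) | Conditions (1)–(4) |
|---|---|---|
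| One sweep with elimination | $s\log p$ | between $s+\log p$ and $s\log s+\log p$ |
| $R$ sweeps with trimming | $s^{1/R}\log p$ | between $s^{1/R}+\log p$ and $s^{1/R}\log p$ |
| $C\log(es)$ sweeps with either rule | $\log p$ | $\log p$ |

Above these thresholds, the usual normal approximation is valid after selection. Let $H=E\{b''(\mathbf X^T\beta_*)\mathbf X\mathbf X^T\}$, and let $H_{\mathcal M}$ be its submatrix for $\mathcal M$ and the intercept.

**Corollary 1.** *Whenever Theorem 2 or 3 gives $\hat{\mathcal M}_R=\mathcal M$, the final estimate satisfies, for any deterministic choice of $j\in\mathcal M$,*
$$\sqrt n\,(\hat\beta_j-\beta_{*j})/\{(H_{\mathcal M}^{-1})_{jj}\}^{1/2}\to N(0,1)\quad\text{in distribution}.$$

Proofs are in Appendix A.

## 4. A Least Favorable Design

We represent predictors by vectors $x_j$ in a Euclidean space, setting $X_j=\langle x_j,G\rangle$ for a standard normal vector $G$. A signal $F=\sum_ja_jx_j$ stands for the coefficients $\beta_{*j}=a_j/\sqrt{nb''(0)}$ and a zero intercept. Lemma A4 shows that $\sqrt{\Lambda_j(S)}$ is uniformly close to the *score*
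$$T_j(S)=\frac{|\langle P^\perp x_j,y\rangle|}{\|P^\perp x_j\|},\qquad y=F+\zeta. \tag{1}$$
Here $\zeta$ is standard normal, and $P^\perp$ projects onto the orthogonal complement of $\{x_i:i\in S\setminus\{j\}\}$.

### 4.1. One Block

Fix $0<\epsilon\le10^{-3}$ and $L=\lceil\epsilon^{-2}\rceil$. With orthonormal $e_0,\dots,e_L$, define
$$\varphi=(1-\epsilon/2)e_0+e_1+\dots+e_L,\qquad x_i=e_i-\epsilon e_{i-1}+ae_0\quad(1\le i\le L),$$
where
$$\rho_i=1+\epsilon+\dots+\epsilon^{L-i},\qquad a=\frac{1-\epsilon/2+\epsilon\rho_1}{\sum_i\rho_i}.$$
Comparing coordinates gives $\varphi=\sum_i\rho_ix_i$. The $x_i$ are the true variables of the block.

Let $\mathcal H$ be their span. Write $e_0=\bar e+\chi z$, where $\bar e\in\mathcal H$, $z$ is a unit vector orthogonal to $\mathcal H$, and $\chi>0$. The *block space* is $\mathcal H\oplus\operatorname{span}(v,g_1,\dots,g_N)$, with new orthonormal vectors $v,g_1,\dots,g_N$. It contains $N$ false variables, called *decoys*:
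$$d_l=\bar e+\chi z_l,\qquad z_l=\nu v+\sqrt{1-\nu^2}\,g_l,\qquad\nu^2=3\epsilon.$$
Each $d_l$ has the same position relative to $\mathcal H$ as $e_0$.

Relative to a model, a block is

- *empty* if none of its variables is included;
- *open* if exactly one decoy and $x_1,\dots,x_i$ are included, with $0\le i<L$;
- *full* if exactly one decoy and all true variables are included;
- *clean* if exactly its true variables are included.

When the signal is a large multiple of $\varphi$, forward selection first takes the decoy with the largest noise and then takes $x_1,\dots,x_L$ without interruption.

### 4.2. A Tree of Blocks

Place mutually orthogonal copies of the block space at the nodes of a complete $k$-ary tree. The leaves have level $1$ and the root has level $R+1$. Let $u_B$ and $v_B$ be the copies of $\varphi/\|\varphi\|$ and $v$ at node $B$. With sums over the children $B'$ of $B$, set
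$$V_B=\frac1{\sqrt k}\sum_{B'}v_{B'},\qquad h_B=\frac1{k\sqrt{1-\epsilon^2}}\sum_{B'}u_{B'}.$$
At a leaf, let $h_B=0$ and let $V_B$ be a new unit vector orthogonal to everything else. Define
$$U_B=\sqrt{1-\epsilon^2}\,u_B+\epsilon V_B,\qquad\tilde U_B=U_B-h_B.$$
Let $\Psi$ be the linear map that sends each $u_B$ to $\tilde U_B$ and fixes the orthogonal complement of the $u_B$. The predictors are the images of the block variables under $\Psi$.

Let $\xi_B=\max_l\langle z_{B,l},\zeta\rangle$ and $\bar\xi=E\xi_B$. There is an absolute constant $N_0$ such that $2\le\bar\xi\asymp\sqrt{\log N}$ for $N\ge N_0$. With $\vartheta=\epsilon\nu$, the signal of the tree is
$$F=A'\sum_B\tilde U_B,\qquad A'=\frac{\vartheta\bar\xi\sqrt k}{1-\vartheta^2},\qquad A=\frac{A'}{\|\varphi\|}. \tag{2}$$
The true variables have coefficients $A\rho_i\in[A,2A]$, and $A^2\asymp k\log N$ for fixed $\epsilon$.

While the children of $B$ are empty, their signal cancels that of $B$ through $h_B$. As they become full, the noise carried by their decoys takes over the cancellation through $V_B$. The block becomes visible only after those decoys are deleted. Hence each sweep climbs one level.

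## 5. Discussion

Consistent estimation does not ensure that stepwise regression finds the large effects. Forward selection can omit a coefficient of order $\sqrt{s\log p/n}$, which is the order of the entire estimation error. The omission cannot be blamed on the backward stage: over a wide range of penalties in our example, that stage deletes every decoy in the tree and no true variable. Repeating the sweep until the model stops changing is a simple remedy, and $O(\log s)$ repetitions suffice.

Several questions remain. The lower bound concerns the worst case, and its sample size requirement is unlikely to be the weakest possible. It treats penalties that are common to all sweeps. We do not know whether $\alpha=1$ is possible for elimination, or how to close the logarithmic gaps under Condition (4). Condition (1) also excludes Poisson regression, although the proof of Theorem 2 applies to any likelihood satisfying (A1)–(A3) below.

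## Appendix A. Proofs of Main Theorems

Unnumbered constants may change from line to line. In the lower bound they may depend on $\epsilon$, but never on $k$, $N$ or $R$.

**Proof of Theorem 1.** Choose $\epsilon$ small enough for Lemma A5 to give the required eigenvalue and variance bounds. Lemma A4 gives $|\sqrt{\Lambda_j(S)}-T_j(S)|\le s^{-1/2}$ uniformly, with high probability. Let $C_1\ge1$ be such that each $O(Z)$ term in Lemma A6, plus this error, is at most $C_1Z$. Put
$$c_2=\frac1{12C_1^2},\qquad c_1=\frac{c_2}{4C_1^2},\qquad k=\big\lfloor\{s/(4L)\}^{1/R}\big\rfloor,$$
and take $c\le c_1$. Let $N=\lceil p^{c_1}\rceil$ in part (a) and $N=N_0$ in part (b).

Every design below is completed to $p$ predictors by at least $p/2$ false variables, orthonormal and orthogonal to everything else. Call them *fillers*. With high probability, all filler scores are at most $2\sqrt{\log p}$, and more than $\sqrt p\ge q$ of them exceed $0.9\sqrt{\log p}$. One of the latter is always excluded. Consequently,
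$$\text{a variable with }\sqrt{\Lambda_j(S)}\le\tfrac12\sqrt{\log p}\text{ is never the next to enter.} \tag{$*$}$$

Let $C_2$ be a large constant. If $k\log N<C_2\log p$, then $s^{1/R}\log N=O(\log p)$. In this case use fillers and one unit true variable with coefficient $\frac13\sqrt{\log p}$. By $(*)$ it never enters, and the theorem follows.

Otherwise, for $C_2$ large, we have $k\ge4L$ and $A\ge10\epsilon^{-1}\sqrt{\log p}$. Use the following mutually orthogonal components:

- the tree of Section 4.2;
- one unit true variable $x_*$ with coefficient $A/4$;
- in part (a) only, an isolated block with signal $A\varphi$ and $N'=\lceil p^{c_2}\rceil$ decoys.

There are at most $2Lk^R+L+1\le s$ true variables. Also $n\beta_{\min}^2\asymp k\log N$, which gives the claimed signal sizes. For both the tree and the isolated block,
$$C_1Z\le\tfrac12\sqrt{\log p}\le\epsilon A/20.$$

With high probability, the statistic of $x_*$ is less than $A^2/9$ in every model. If $\lambda_1\ge A^2/9$, it never enters. If $\lambda_2\ge A^2/9$, it is absent after every backward stage. We may therefore assume that both penalties are less than $A^2/9$. The analysis of the first forward stage uses only the bound on $\lambda_1$.

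*Forward stage.* Suppose that sweep $t\le R$ starts with all tree blocks below level $t$ clean and all others empty. This holds for $t=1$. Lemmas A5 and A6 give the following, by induction on the steps.

- If a level $t$ block is open, its next true variable has score $A+O(Z)$. Every other excluded tree variable has score at most $(1-\epsilon/2)A+O(Z)$.
- If none is open but some level $t$ block is empty, the decoys of the empty level $t$ blocks have scores $(1-\epsilon/2)A+O(Z)$. Every other excluded tree variable has score at most $(1-3\epsilon/4)A+O(Z)$. By Lemma A6(i), the chosen decoy satisfies $\langle z_{B,l},\zeta\rangle\ge\xi_B-3s^{-1/2}$.

Thus the level $t$ blocks become full one at a time. The isolated block likewise becomes full in the first sweep. These steps take priority over $x_*$ and the fillers, and their statistics exceed $\lambda_1$.

The size limit does not interrupt them. In the first sweep there are at most $2s$ such steps. In a later sweep, each level $t$ block needs $L+1\le k$ places, and the preceding backward stage will have deleted $k$ decoys from its children.

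Once level $t$ is full, every excluded tree variable has score $O(Z)$. By $(*)$, no more tree variables enter during this stage. For $R=1$ the root is omitted, which proves the last assertion of the theorem.

*Backward stage.* Suppose that $\lambda_2\ge C_1^2\log(sN)$. By Lemma A6(ii), whichever decoys have already been deleted, each remaining tree decoy has statistic at most $\lambda_2$. Each included true tree variable has statistic above $A^2/9$. Both rules therefore delete exactly the decoys from the tree. This completes the induction on $t$. The root is still empty after $R$ sweeps, which proves (b), and proves (a) for these penalties.

Finally, suppose in part (a) that $\lambda_2<C_1^2\log(sN)$. Then $\lambda_2<\log N'$. The decoy selected in the isolated block has score $\{1+o_P(1)\}\sqrt{2(1-\nu^2)\log N'}$, so its statistic exceeds $\lambda_2$. The true variables of that block are not deleted either, and its other decoys cannot enter by $(*)$. This false positive remains in every sweep. □

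For the upper bounds, rescale by setting
$$Q(\theta)=2n\{\ell(\hat\beta_{\mathcal M})-\ell(\theta/\sqrt n)\},\qquad\theta_S=\sqrt n\hat\beta_S,\qquad\theta^\circ=\theta_{\mathcal M}.$$
Lemma A1 provides constants $0<\kappa\le K_1$ and a number $g=C\sqrt{\log p}$ such that, with high probability,
$$Q(\theta')\ge Q(\theta)+\nabla Q(\theta)^T(\theta'-\theta)+\kappa\|\theta'-\theta\|^2, \tag{A1}$$
$$Q(\theta+te_j)\le Q(\theta)+t\nabla_jQ(\theta)+K_1t^2, \tag{A2}$$
$$\|\nabla Q(\theta^\circ)\|_\infty\le g,\qquad\|\theta^\circ-\sqrt n\beta_*\|_\infty\le g. \tag{A3}$$
Here $e_j$ is the $j$th coordinate vector. Inequality (A2) holds everywhere, and (A1) holds between any two rescaled sample or population fits of size at most $q+1$. Since $\nabla Q(\theta_S)$ vanishes on $S$,
$$\kappa\theta_{S,j}^2\le\Lambda_j(S)\le K_1\theta_{S,j}^2\quad(j\in S), \tag{A4}$$
$$\frac{\{\nabla_jQ(\theta_S)\}^2}{4K_1}\le\Lambda_j(S)\le\frac{\{\nabla_jQ(\theta_S)\}^2}{4\kappa}\quad(j\notin S). \tag{A5}$$

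For a model $S$, write $f=|S\setminus\mathcal M|$, $m=|\mathcal M\setminus S|$ and $\Delta=\theta_S-\theta^\circ$. By (A1) and (A3), $Q(\theta_S)\ge\kappa\|\Delta\|^2-g\sqrt f\|\Delta\|$. Hence, with $\gamma=g^2/(2\kappa)$,
$$\Phi:=Q(\theta_S)+\gamma f\ge\tfrac\kappa2\|\Delta\|^2. \tag{A6}$$
The assumptions of Theorems 2 and 3, with $C$ large, also give
$$\min_{j\in\mathcal M}(\theta_j^\circ)^2\ge n\beta_{\min}^2/4\ge4\lambda_2/\kappa. \tag{A7}$$

**Proof of Theorem 2.** Suppose that a sweep starts with $D\le s$ selection errors. By Lemma A3, its forward stage ends with
$$f\le C_3D,\qquad\Phi\le C_3\lambda_1D.$$
Let $D'$ be the number of errors after the backward stage.

*Trimming.* A retained false variable has $\Delta_j^2>\lambda_2/K_1$, by (A4). An absent or deleted true variable has $\theta_{S,j}^2\le\lambda_2/\kappa$, so (A7) gives $\Delta_j^2\ge\lambda_2/\kappa$. Therefore
$$D'\le K_1\|\Delta\|^2/\lambda_2\le CD\lambda_1/\lambda_2.$$

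*Elimination.* By (A6) and (A7), $\lambda_2m\le\Phi/2$ for every model. Thus $\Gamma=\Phi-\lambda_2m$ lies in $[\Phi/2,\Phi]$. Deleting a true variable does not increase $\Gamma$. Deleting one of $f$ false variables increases $\Gamma$ by at most
$$\min(\lambda_2,\ K_1\|\Delta\|^2/f)\le\min(\lambda_2,\ C_4\Gamma/f),\qquad C_4=4K_1/\kappa,$$
because the deleted variable has the smallest statistic.

If $D=0$, then $\Gamma$ remains zero. Otherwise put $\alpha=1/(1+C_4)$ and $f_*=C_3D(\lambda_1/\lambda_2)^\alpha$. Use the bound $C_4\Gamma/f$ while $f>f_*$, and the bound $\lambda_2$ afterwards. At the end of the stage,
$$\Gamma\le C_3\lambda_1D\,(eC_3D/f_*)^{C_4}+\lambda_2f_*\le C\lambda_2D(\lambda_1/\lambda_2)^\alpha.$$
Every remaining statistic exceeds $\lambda_2$, so $\lambda_2f\le K_1\|\Delta\|^2\le C_4\Gamma$. Also $\lambda_2m\le\Gamma$. Hence $D'\le CD(\lambda_1/\lambda_2)^\alpha$.

Choose the constant in the theorem large enough to absorb these constants. Then $D'\le D\le s$ under either rule, and induction on the sweeps completes the proof. □

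**Proof of Theorem 3.** It suffices to show that the forward stage returns a set $S_1\supseteq\mathcal M$ with
$$\|\theta_S-\theta^\circ\|\le\sqrt n\beta_{\min}/4\quad\text{whenever }\mathcal M\subseteq S\subseteq S_1. \tag{A8}$$
Indeed, for such $S$ every true variable has statistic at least $\kappa n\beta_{\min}^2/16>\lambda_2$. Also $Q(\theta_S)\le0$, so (A6) gives $\|\Delta\|^2\le2\gamma f/\kappa$. If $f>0$, some false variable has statistic at most $2K_1\gamma/\kappa\le\lambda_2$. Elimination therefore ends at $\mathcal M$.

(a) By Lemma A3, the forward stage ends with $f\le C_3s$ and $\Phi\le\max(2\gamma f,C\lambda_1m)$. On the other hand, $\Phi\ge\kappa mn\beta_{\min}^2/8$ by (A6) and (A7). The assumptions force $m=0$. The bound $\|\Delta\|^2\le2\gamma C_3s/\kappa$ then gives (A8).

(b) We confine the forward path to a small deterministic family of models. Let
$$\bar Q(\theta)=2nE\{\ell(\beta_*)-\ell(\theta/\sqrt n)\},\qquad\theta^*=\sqrt n\beta_*.$$
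Let $\bar\theta_S$ minimize $\bar Q$ on $S$, and put $G_S=\|\nabla\bar Q(\bar\theta_S)\|_\infty$. The function $\bar Q$ also satisfies (A1) and (A2). For $\mathcal M\not\subseteq S$, (A1) and convexity give
$$\kappa\|\theta^*_{\mathcal M\setminus S}\|^2\le\kappa\|\bar\theta_S-\theta^*\|^2\le\bar Q(\bar\theta_S)\le G_S\|\theta^*_{\mathcal M\setminus S}\|_1, \tag{A9}$$
where the subscript on $\theta^*$ denotes a subvector. It follows that
$$G_S\ge\kappa\sqrt n\beta_{\min},\qquad\|\bar\theta_S-\theta^*\|\le\sqrt s\,G_S/\kappa.$$

Condition (4), the bound $b''\le K$, (A12) below and the Cauchy–Schwarz inequality imply
$$\|\nabla_JQ(\theta)-\nabla_JQ(\theta')\|\le C\|\theta-\theta'\| \tag{A10}$$
when $|J|\le q$ and $\theta-\theta'$ is $3q$-sparse. The same holds for $\bar Q$.

Put $c_0=\frac14\sqrt{\kappa/K_1}$, and call $j$ *eligible* at $S$ if $|\nabla_j\bar Q(\bar\theta_S)|\ge c_0G_S$. Since $\nabla\bar Q(\theta^*)=0$, (A10) shows that at most $Cs$ variables are eligible. Here we use $q\ge C_0s$.

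Let $\mathcal T$ consist of $\mathcal M$ and all sets reachable from $\emptyset$ by eligible additions, stopping once $\mathcal M$ is covered. Each addition lowers $\bar Q$ by at least $c_0^2G_S^2/(4K_1)$. By (A9) and Lemma A2, every such path has length at most $Cs$. Therefore $\log|\mathcal T|\le Cs\log(es)$.

Set $\tau=s\log(es)+\log p$. For a sparse unit vector $w$, the variable $\mathbf X^Tw\,\{Y-b'(\mathbf X^T\bar\theta_S/\sqrt n)\}$ has bounded subexponential norm. Bernstein's inequality, a net and a union bound give, with high probability,
$$\|\nabla_{S\cup\{0,j\}}(Q-\bar Q)(\bar\theta_S)\|\le C\sqrt\tau\quad\text{for all }S\in\mathcal T\text{ and all }j.$$
By (A1) and (A10), for all $S\in\mathcal T$,
$$\|\theta_S-\bar\theta_S\|+\|\nabla Q(\theta_S)-\nabla\bar Q(\bar\theta_S)\|_\infty\le C\sqrt\tau. \tag{A11}$$

If $\mathcal M\not\subseteq S$, the right side is at most $c_0G_S$. By (A5), the variable $j$ with the largest statistic then satisfies
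$$|\nabla_jQ(\theta_S)|\ge4c_0\|\nabla Q(\theta_S)\|_\infty\ge3c_0G_S.$$
It is therefore eligible, and its statistic exceeds $\lambda_1$. The forward path stays in $\mathcal T$ until it reaches some $S_0\supseteq\mathcal M$. Since $\bar\theta_{S_0}=\bar\theta_{\mathcal M}=\theta^*$, (A10) and (A11) give $\|\nabla_{S_0}Q(\theta^\circ)\|^2\le C\tau$.

Suppose that the stage takes $i$ further steps and ends at $S_1$. Using $Q(\theta_{S_0})\le0$ and (A1),
$$i\lambda_1\le-Q(\theta_{S_1})\le\frac{\|\nabla_{S_1}Q(\theta^\circ)\|^2}{4\kappa}\le\frac{C\tau+ig^2}{4\kappa}.$$
As $\lambda_1\ge g^2/\kappa$, we get $ig^2\le C\tau$. For $\mathcal M\subseteq S\subseteq S_1$, (A1) now yields
$$\kappa\|\theta_S-\theta^\circ\|\le\|\nabla_{S_1}Q(\theta^\circ)\|\le C\sqrt\tau,$$
which proves (A8). □

**Proof of Corollary 1.** With high probability, the final estimate is $\hat\beta_{\mathcal M}$. Apply (A13) below with $w=H_{\mathcal M}^{-1}e_j$. The leading term is an average of independent centered variables with bounded third absolute moments and variance $(H_{\mathcal M}^{-1})_{jj}\ge1/H_{jj}\ge K^{-2}$. Lyapunov's theorem applies. □

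### Additional Lemmas and Proofs

**Lemma A1.** *Under Conditions (1)–(3), with high probability, all sample and population fits of size at most $q+1$ exist and have bounded $\Sigma$-norm, and (A1)–(A3) hold. Inequalities (A1) and (A2) also hold for $\bar Q$.*

**Proof.** Put $\delta=\sqrt{q\log p/n}$ and $\hat H=-\nabla^2\ell(\beta_*)$. With high probability, uniformly over $w,w'$ with joint support of size at most $3q$,
$$\begin{gathered}\mathbb E_n(\mathbf X^Tw)^2=\{1+O(\delta)\}\|w\|_\Sigma^2,\qquad\mathbb E_n(\mathbf X^Tw)^4\le C\|w\|_\Sigma^4,\\ |w^T(\hat H-H)w'|\le C\delta\|w\|_\Sigma\|w'\|_\Sigma.\end{gathered} \tag{A12}$$
The first and third bounds follow from Bernstein's inequality and nets on each support. For the second, a vector of $n$ independent variables with bounded sub-Gaussian norms has $\ell_4$-norm at most $C(n^{1/4}+t)$ with probability at least $1-2e^{-t^2}$, by the sub-Gaussian comparison inequality [18, Section 8.6]. Apply this on the nets with $t^2=Cq\log p=o(\sqrt n)$.

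Because $b''\le K$, the residual $Y-b'(\mathbf X^T\beta_*)$ is conditionally sub-Gaussian. Hence, with high probability, $|w^T\nabla\ell(\beta_*)|\le C\sqrt{\log p/n}$ simultaneously for any $O(p)$ deterministic sparse directions of bounded $\Sigma$-norm.

Inequality (A2) follows from $b''\le K$ and (A12). For sparse $\beta,w$ and any $t>0$, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb E_n\big[(\mathbf X^Tw)^21\{|\mathbf X^T\beta|\le t\}\big]\ge\big(\tfrac12-C\|\beta\|_\Sigma/t\big)\|w\|_\Sigma^2.$$
Thus $-w^T\nabla^2\ell(\beta)w\ge c\|w\|_\Sigma^2$ on any fixed $\Sigma$-ball. By concavity, for sparse $\beta$ and $r=\|\beta-\beta_*\|_\Sigma$,
$$\ell(\beta_*)-\ell(\beta)\ge c\min(r^2,r)-C\delta r.$$
Since $\ell(\beta_*)-\ell(0)\le C$, all fits exist and lie in a fixed $\Sigma$-ball. This proves (A1). The same arguments apply to population averages, and show that $w^THw\asymp\|w\|_\Sigma^2$ for sparse $w$.

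The last display also gives $\|\hat\beta_{\mathcal M}-\beta_*\|_\Sigma\le C\delta$. Taylor's formula, $|b'''|\le K$ and (A12) then give, for $w$ supported on $\mathcal M\cup\{0,j\}$,
$$w^T\nabla\ell(\hat\beta_{\mathcal M})=w^T\nabla\ell(\beta_*)-w^TH(\hat\beta_{\mathcal M}-\beta_*)+O(\delta^2\|w\|_\Sigma). \tag{A13}$$
Here $\delta^2=o(n^{-1/2})$. For $j\in\mathcal M\cup\{0\}$, take $w=H_{\mathcal M}^{-1}e_j$. This makes the left side zero and bounds the $j$th estimation error. For other $j$, take $e_j$ minus its $H$-orthogonal projection onto the coordinates in $\mathcal M\cup\{0\}$. This removes the term involving $H$ and bounds $\nabla_j\ell(\hat\beta_{\mathcal M})$. All these directions are deterministic with bounded $\Sigma$-norm, which proves (A3). □

**Lemma A2.** *Let $J_0\supseteq\dots\supseteq J_{I-1}$ be finite sets, let $a_j$ be real numbers, and let $\Phi_0>\dots>\Phi_I\ge0$. Suppose that, for all $i<I$,*
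$$\sum_{j\in J_i}a_j^2\le B_1\Phi_i,\qquad\Phi_i^2\le B_2(\Phi_i-\Phi_{i+1})\Big(\sum_{j\in J_i}|a_j|\Big)^2.$$
*Then $I\le24B_1B_2|J_0|$.*

**Proof.** Let $t_j=\Phi_i$ for the last $i$ with $j\in J_i$. Telescoping gives $\sum_{i\le i'}(\Phi_i-\Phi_{i+1})/\Phi_i^2\le2/\Phi_{i'}$. Dividing the second hypothesis by $\Phi_i^2$ and summing therefore gives
$$I\le2B_2\sum_{j,j'}\frac{|a_ja_{j'}|}{\max(t_j,t_{j'})}.$$
Let $m_r$ count the indices with $4^{r-1}<t_j\le4^r$. They all belong to one $J_i$ with $\Phi_i\le4^r$, so their $|a_j|$ sum to at most $2^r\sqrt{B_1m_r}$. Hence
$$I\le8B_1B_2\sum_{r,r'}2^{-|r-r'|}\sqrt{m_rm_{r'}}\le24B_1B_2\sum_rm_r.\qquad\square$$

**Lemma A3.** *Assume (A1)–(A3), $q\ge C_0s$ and $\lambda_1\ge2\gamma$. A forward stage started with $D\le s$ selection errors takes at most $CD$ steps. It ends with*
$$\Phi\le\max(2\gamma f,\ C\lambda_1m)\le C\lambda_1D.$$

**Proof.** Each step lowers $\Phi$ by at least half of the entering statistic. Convexity gives
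$$Q(\theta_S)\le\|\nabla Q(\theta_S)\|_\infty\|\theta^\circ_{\mathcal M\setminus S}\|_1.$$
If $Q(\theta_S)>\gamma f$, then $Q(\theta_S)>\Phi/2$, and (A5) implies
$$\Phi^2\le16K_1\|\theta^\circ_{\mathcal M\setminus S}\|_1^2\,\max_{j\notin S}\Lambda_j(S). \tag{A14}$$
Moreover, $\|\theta^\circ_{\mathcal M\setminus S}\|^2\le2\Phi/\kappa$ by (A6).

The steps with $Q(\theta_S)>\gamma f$ form an initial segment, because $Q$ decreases and $f$ does not. Lemma A2 bounds their number by $CD$. If the stage continues past them, then $\Phi\le2\gamma f\le C\gamma D$ at that point. Each later step lowers $\Phi$ by more than $\gamma$, so there are at most $CD$ later steps.

For $C_0$ large, the size limit is never reached, and the stage ends with $\max_{j\notin S}\Lambda_j(S)\le\lambda_1$. At that point, either $\Phi\le2\gamma f$, or (A14) and the Cauchy–Schwarz inequality give $\Phi\le32K_1\lambda_1m/\kappa$. □

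**Lemma A4.** *In the representation of Section 4, suppose that the Gram matrix has eigenvalues at least $1/2$, that $\|x_j\|\le2$, and that $0<\|F\|^2\le Cq^2\log p$. If $q^8\log^3p=o(n)$, then a standard normal $\zeta$ can be defined jointly with the data so that, with high probability,*
$$\max_{|S|\le q,\ j}\big|\sqrt{\Lambda_j(S)}-T_j(S)\big|\le q^{-1/2}.$$

The designs in Theorem 1 satisfy the bound on $F$, since $sk\log N\le s^2\log p$.

**Proof.** Put $\omega=q\sqrt{\log p}$, $\sigma_0=b''(0)$ and
$$(\hat y_0,\hat y)=(n\sigma_0)^{-1/2}\sum_i\{Y_i-b'(0)\}(1,G_i).$$
Let $u=F/\|F\|$. The components of the $G_i$ orthogonal to $u$ are independent of all $(\langle u,G_i\rangle,Y_i)$. The component of $\hat y$ orthogonal to $u$ is therefore $\hat\sigma\zeta^\perp$, where $\zeta^\perp$ is standard normal on $u^\perp$, independent of these variables, and
$$\hat\sigma^2=\mathbb E_n\{Y-b'(0)\}^2/\sigma_0=1+O_P(\omega/\sqrt n).$$

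The remaining component $\langle u,\hat y\rangle$ is a normalized i.i.d. sum with mean $\|F\|+O(\omega^2/\sqrt n)$ and variance $1+O(\omega/\sqrt n)$. Its summands have bounded third absolute moments. After standardization, its Wasserstein-1 distance from $N(0,1)$ is $O(n^{-1/2})$, by the $L^1$ Berry–Esseen theorem [19]. Couple it to a standard normal variable independent of $\zeta^\perp$, and use this variable to complete $\zeta$.

Let $P_S$ project onto the span of $\{x_j:j\in S\}$. Uniformly over $|S|\le q+1$, we obtain
$$\|P_Sy\|=O_P(\omega),\qquad\|P_S(\hat y-y)\|=O_P(\omega^2/\sqrt n).$$
Also $\hat y_0=O_P(1)$.

Consider a linear predictor $(h_0+\langle h,G\rangle)/\sqrt{n\sigma_0}$ with $h$ in that span and $|h_0|+\|h\|=O(\omega)$. By (A12), twice its log-likelihood ratio against the zero predictor is
$$2h_0\hat y_0+2\langle h,\hat y\rangle-h_0^2-\|h\|^2+O_P(\omega^3/\sqrt n),$$
uniformly. Concavity places the maximizer in this range. Hence
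$$2n\{\ell(\hat\beta_S)-\ell(0)\}=\hat y_0^2+\|P_Sy\|^2+O_P(\omega^3/\sqrt n).$$
The error is $o_P(1/q)$. Taking differences gives $|\Lambda_j(S)-T_j(S)^2|\le1/q$ uniformly, with high probability. □

**Lemma A5.** *For one block with response $\varphi$, the following hold.*

*(i) When the block is empty, each decoy has score $1-\epsilon/2$ and each true variable has score at most $1-3\epsilon/4$. All variables have inner product in $[0,1]$ with $\varphi$.*

*(ii) When it is open, the next true variable has score $1$ and every other excluded variable has score at most $1-\epsilon$.*

*(iii) For one block, and for the tree with $k\ge4L$, the variables have norms $1+O(\epsilon)$ and the Gram eigenvalues lie in $[1-20\epsilon,\ 1+CN\epsilon]$, with absolute constants.*

**Proof.** We have $a\sum_i\rho_i\le1+\epsilon$, so $a\le2/L\le2\epsilon^2$. Part (i) follows from $\|d_l\|=1$, $\|x_i\|\ge1$ and
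$$0<\langle x_i,\varphi\rangle\le1-\epsilon+\epsilon^2/2+a.$$

For (ii), identify the included decoy $d_l$ with $e_0$. The included variables span $e_0,\dots,e_i$, and the residual response is $\sum_{j>i}e_j$. Thus $x_{i+1}$ has score $1$, and later true variables have score $(1-\epsilon)/\sqrt{1+\epsilon^2}$.

Solving $\langle z,x_j\rangle=0$ gives
$$z=\chi\Big\{e_0+\sum_{j=1}^L(\epsilon^j-a\rho_{L+1-j})e_j\Big\}.$$
Consequently, $|\langle z,\sum_{j>i}e_j\rangle|\le1+\epsilon$ and $\|\bar e\|^2=1-\chi^2\le16\epsilon^2$. Any other decoy has the form
$$e_0-\chi(1-\nu^2)z+\chi\sqrt{1-\nu^4}\,z',$$
where $z'$ is a unit vector orthogonal to $e_0,\dots,e_L$. Its score is at most
$$(1+\epsilon)\sqrt{\frac{1-\nu^2}{1+\nu^2}}\le\frac{1+\epsilon}{1+3\epsilon}\le1-\epsilon.$$

For (iii), the matrix $(x_1,\dots,x_L)$ differs from $(e_1,\dots,e_L)$ by at most $\epsilon+a\sqrt L\le3\epsilon$ in operator norm. For $x\in\mathcal H$ and $t=\sum_lt_l$,
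$$\Big\|x+\sum_lt_ld_l\Big\|^2=\|x+t\bar e\|^2+\chi^2\nu^2t^2+\chi^2(1-\nu^2)\sum_lt_l^2.$$
Since $2|t\langle x,\bar e\rangle|\le8\epsilon\|x\|^2+2\epsilon t^2$ and $t^2\le N\sum_lt_l^2$, the block eigenvalues lie in $[1-14\epsilon,1+CN\epsilon]$. Finally, $\|\Psi-I\|\le\epsilon^2+\epsilon+2/\sqrt k\le3\epsilon$, which gives the claim for the tree. □

For $t\le R$, call a model *regular at level $t$* if the tree blocks below level $t$ are clean, those above are empty, and each level $t$ block is empty, open, full or clean.

**Lemma A6.** *Suppose that the tree has at most $s$ true variables, $k\ge4L$ and $N\ge N_0$. Put $Z=\sqrt{\log(sN)}$. With probability at least $1-1/(sN)$, the following hold for all $t\le R$ and all models regular at level $t$.*

*(i) In an empty or open level $t$ block, each excluded variable has $A$ times its score in Lemma A5, up to $O(Z)$. If the block is empty and $A/Z$ is large enough, its decoy scores are an affine function of $\langle z_{B,l},\zeta\rangle$ with slope at least $0.9$.*

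*(ii) Decoys below level $t$, and decoys in full or clean level $t$ blocks, have scores $O(Z)$. True variables in or below a full or clean level $t$ block have scores at least $0.9A-O(Z)$.*

*(iii) Suppose that no level $t$ block is clean, at most one is open, and each included decoy satisfies $\langle z_{B,l},\zeta\rangle\ge\xi_B-3s^{-1/2}$. Then variables above level $t$ have scores at most $0.6A+O(Z)$. Their scores are $O(Z)$ if every level $t$ block is full.*

*Parts (i) and (ii) also hold for an isolated block with signal $A\varphi$, for any $A>0$.*

**Proof.** Each unit vector against which $\zeta$ is tested below is determined by a level, a variable or node, and the configuration of one block. There are polynomially many possibilities in $sN$. All these Gaussian terms are therefore $O(Z)$ with the required probability.

The $\xi_B$ are 1-Lipschitz functions of orthogonal components of $\zeta$, so each has variance at most $1$. Gaussian concentration gives, simultaneously over all nodes, with sums over their children,
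$$\frac1{\sqrt k}\sum_{B'}(\xi_{B'}-\bar\xi)=O(Z),\qquad\frac1{\sqrt k}\sum_{B'}|\xi_{B'}-\bar\xi|\le\sqrt k+O(Z). \tag{A15}$$
We also use $A/\sqrt k=O(Z)$, and the fact that every denominator in (1) is at least $0.9$.

*Parts (i) and (ii).* The subtrees rooted at level $t$ lie in mutually orthogonal spaces. For such a root $B$, the signal from higher levels projects onto that space as $A'\psi_B$, where
$$\psi_B=\frac{\epsilon}{\sqrt k}v_B-\frac{u_B}{k\sqrt{1-\epsilon^2}}.$$
Its norm is $O(Z)$. Up to $O(Z)$, we may thus compute scores in the subtree without noise, using only the subtree's own signal.

If $B$ is full or clean, this signal lies in the span of the included true variables. All decoy scores are then zero. Each true variable has score at least $0.9$ times its coefficient.

If $B$ is empty or open, project out the true variables below it. They are orthogonal to $U_B$ and to the block space of $B$. This projection replaces $\tilde U_B$ by
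$$U'_B=U_B-r_B,\qquad\|r_B\|\le\|h_B\|\le2/\sqrt k,$$
where $r_B$ is the residual of $h_B$. The subtree signal becomes $A'U'_B$. The variables of $B$, and the signal divided by $A$, are now within $O(k^{-1/2})$ of an isometric copy of one block. Each score involves at most $L+2$ variables with a well-conditioned Gram matrix, so it changes by $O(A/\sqrt k)$.

Modulo its own true variables, a decoy below $B$ equals $\chi z_l$. Its projection onto the span of the projected variables of $B$ has norm $O(k^{-1/2})$. Its score is therefore $O(Z)$.

When $B$ is empty, its projected decoys have a common norm, at most $1+3\epsilon$. Their inner products with $y$ differ only through $\chi\langle z_{B,l},\zeta\rangle$, and are positive when $A/Z$ is large. This proves (i) and (ii). For an isolated block, only the noise terms arise.

*Part (iii).* Let $B$ be above level $t$, and put $W_B=\langle\tilde U_B,(I-P_S)y\rangle$. A variable of $B$ has the form $a'\tilde U_B+x'$, where $|a'|\le1/\|\varphi\|$ by Lemma A5(i). The vector $x'$ is orthogonal to the included variables and satisfies $\langle x',y\rangle=O(Z)$. Hence its score is at most
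$$\frac{|W_B|}{0.9\|\varphi\|}+O(Z). \tag{A16}$$

We have $\|\tilde U_B\|^2=1+O(1/k)$. Its inner product with $\tilde U_{B'}$ is $-1/k$ when $B'$ is a child or the parent of $B$, and is zero for all other nodes. The $k$ children cancel the leading term, so
$$\langle\tilde U_B,y\rangle=O(A/k)+O(Z)=O(Z).$$
If $B$ is above level $t+1$, then $\tilde U_B$ is orthogonal to the model, and $W_B=O(Z)$.

If $B$ is at level $t+1$, then
$$W_B=O(Z)-\sum_{B'}\langle\psi_{B'},P_Sy\rangle,$$
where the sum is over its children. Each $\psi_{B'}$ is orthogonal to the true variables below $B'$. An empty child therefore contributes zero. The open child, if any, contributes $O(\|\psi_{B'}\|(A+Z))=O(Z)$.

For a full child with decoy $l$, the projected variables span the orthogonal sum
$$(\mathcal H_{B'}\cap u_{B'}^\perp)\oplus\mathbb RU'_{B'}\oplus\mathbb Rz_{B',l}.$$
The vector $\psi_{B'}$ is orthogonal to the first summand. For the other two,
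$$\langle\psi_{B'},U'_{B'}\rangle=-\frac1k,\qquad\frac{\langle U'_{B'},y\rangle}{\|U'_{B'}\|^2}=A'+O(Z),$$
$$\langle\psi_{B'},z_{B',l}\rangle=\frac{\vartheta}{\sqrt k},\qquad\langle z_{B',l},y\rangle=\frac{\vartheta A'}{\sqrt k}+\xi_{B'}+O(s^{-1/2}).$$
Since $k\le s$, its contribution is
$$-\frac{(1-\vartheta^2)A'}k+\frac{\vartheta\xi_{B'}}{\sqrt k}+O(Z/k)=\frac{\vartheta}{\sqrt k}(\xi_{B'}-\bar\xi)+O(Z/k),$$
by the choice of $A'$ in (2). Therefore
$$W_B=-\frac{\vartheta}{\sqrt k}\sum_{B'\text{ full}}(\xi_{B'}-\bar\xi)+O(Z).$$
By (A15) and $\bar\xi\ge2$, we have $|W_B|\le A'/2+O(Z)$ in general, and $W_B=O(Z)$ when all children are full. Substitution in (A16) proves (iii). □
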